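# Contextual Stochastic Block Model: Where to Measure the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse contextual stochastic block model when the graph is given but covariates must be requested, one vertex at a time. If all covariates are available, Lu and Sen showed that weak recovery begins at $\lambda^2+\mu^2/\gamma=1$. We show that for a measured set $S$ the threshold is $(\mu^2/\gamma)\chi(S)=1$, where $\chi(S)=n^{-1}\sum_{i,j\in S}(\lambda^2/d)^{\operatorname{dist}(i,j)}$. Above it, a spectral estimator succeeds for every set chosen from the graph. Below it, every sequential rule fails, even if each request depends on all earlier answers. Thus using the graph to choose the vertices lowers the threshold, while adapting to the covariates does not. We also determine the best design as $\lambda\to1$, and show that its advantage over uniform sampling is unbounded for small budgets.

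## 1 Introduction

Node covariates can reveal communities that are invisible in a network alone. The contextual stochastic block model [DSMM18] makes this precise. Labels $\sigma\in\{\pm1\}^n$ are uniform. Given $\sigma$, the graph $G$ contains each edge $\{i,j\}$ independently with probability $(d+\lambda\sqrt d\,\sigma_i\sigma_j)/n$. Vertex $i$ carries the covariate vector
$$B_i=\sqrt{\mu/n}\,\sigma_iu+Z_i,$$
where $u,Z_1,\dots,Z_n$ are independent $\mathcal N(0,I_p)$ and $n/p\to\gamma\in(0,\infty)$.

The graph alone permits weak recovery exactly when $\lambda^2>1$ [MNS15, Mas14, MNS18]. Lu and Sen [LS20] proved that with both sources, and $d>1$, the threshold is $\lambda^2+\mu^2/\gamma=1$.

A network is often on record already, while a high-dimensional profile of a node is expensive. This raises two questions. Which vertices should be measured? And does it help to inspect the early measurements before choosing the later ones?

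Our contributions are the following.

(i) We prove a lower bound for all sequential rules, in terms of one explicit function $\chi$ of the measured set. Computation and the number of rounds are unrestricted.

(ii) We match it with a polynomial-time estimator, valid for any set that is a function of the graph. So adaptivity does not move the threshold.

(iii) We study the maximum of $\chi$ under a budget, and find an asymptotically optimal design near the threshold of the graph.

### 1.1 Main Results

Fix $d>0$, $\mu>0$ and $\lambda^2<\min(1,d)$. Set $\theta=\lambda/\sqrt d$ and $\kappa=\mu^2/\gamma$.

**Definition 1 (Rules).** Let $\mathcal F_0$ be generated by $G$ and an independent seed. At step $t$, a *rule* uses $\mathcal F_{t-1}$ either to stop or to choose a new vertex $i_t$. In the latter case $B_{i_t}$ is added to form $\mathcal F_t$. Let $S_t$ be the set measured by time $t$, and $S=S_n$. The rule is *non-adaptive* if $S$ is $\mathcal F_0$-measurable. An $\mathcal F_n$-measurable $\hat\sigma\in[-1,1]^n$ achieves *weak recovery* if $\liminf n^{-1}\mathbb E|\langle\sigma,\hat\sigma\rangle|>0$.

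**Definition 2 (Susceptibility).** Let $K_{ij}=\theta^{2\operatorname{dist}(i,j)}$, with $K_{ii}=1$ and $K_{ij}=0$ across components. For $w\in[0,\infty)^n$ and $S\subseteq[n]$, set
$$\chi(w)=\frac1n w^\top Kw,\qquad \chi(S)=\chi(\mathbf 1_S),\qquad \psi_i=\sum_jK_{ij}.$$

**Theorem 1 (Weak Recovery).** *Let $\varepsilon>0$.*

*(i) If a rule satisfies $\mathbb P(\kappa\chi(S)\le1-\varepsilon)\to1$, then $n^{-1}\mathbb E|\langle\sigma,\hat\sigma\rangle|\to0$ for every estimator.*

*(ii) If a non-adaptive rule satisfies $\mathbb P(\kappa\chi(S)\ge1+\varepsilon)\to1$, then weak recovery is possible in polynomial time, given $S$.*

Since $\chi([n])\to1/(1-\lambda^2)$, the case $S=[n]$ gives the threshold of [LS20]. We next impose a budget of $\alpha n$ measurements, and write
$$\chi_n^*(\alpha)=\mathbb E\max_{|S|\le\alpha n}\chi(S).$$
For $d>1$, let $\Xi$ be the limit of $d^{-r}$ times the size of generation $r$ in a Poisson$(d)$ branching process. Let $\ell_d(\alpha)$ be the integral of the quantile function of $\Xi$ over $[1-\alpha,1]$.

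**Theorem 2 (Design).**

*(i) If $\limsup\kappa\chi_n^*(\alpha)<1$, no rule with budget $\alpha n$ permits weak recovery. If $\liminf\kappa\chi_n^*(\alpha)>1$, some non-adaptive rule does.*

*(ii) A uniformly random set of size $\lfloor\alpha n\rfloor$ has $\chi(S)\to\alpha+\alpha^2\lambda^2/(1-\lambda^2)$ in probability.*

*(iii) If $\lambda\neq0$, there are $c,C>0$ such that for each small $\alpha$ and all large $n$,*
$$c\,\alpha\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\le\chi_n^*(\alpha)\le C\alpha\log(1/\alpha).$$

*(iv) If $d>1$, then $(1-\lambda^2)\chi_n^*(\alpha)\to\ell_d(\alpha)^2$ as $n\to\infty$ and then $\lambda^2\uparrow1$. The $\lfloor\alpha n\rfloor$ vertices with the largest $\psi_i$ attain this limit.*

For large $\kappa$, uniform sampling therefore needs $(1+o(1))n/\kappa$ measurements, as if there were no graph. The best rule needs $n/(\kappa(\log\kappa)^{1-o(1)})$, for any fixed $\lambda\ne0$. We do not prove that $\chi_n^*(\alpha)$ converges, or that the exact maximizer can be found efficiently.

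### 1.2 Related Literature

The threshold of [LS20] was conjectured in [DSMM18]. Multilayer versions appear in [MN23] and, at constant degree, in [GHL26]. These works observe every covariate.

The closest analogue of our formula is due to Zhang and Mondelli [ZM24]. For rank-one estimation with Gaussian priors and known correlations, they express the threshold through the second spectral moments of the covariances, and propose a preconditioned spectral method. Our estimator follows that idea, with a different analysis. Their lower bound uses Gaussian priors and a fixed experiment. Here the prior is the block model posterior, and the experiment is chosen sequentially.

The choice of vertices whose *labels* are revealed is studied in [GEAO16] for exact recovery, and in [CSZ21] by the replica method. Adaptive neighborhood queries can improve on uniform queries for exact recovery [BMOT26]. Lower bounds for adaptive spike estimation [SER18, KW23] concern the number of matrix-vector products or of rounds of linear measurements. To our knowledge, the choice of where to measure covariates has not been treated in this model.

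### 1.3 Technical Contributions

The second moment argument of [LS20] averages over the graph. It does not apply when $S$ is an arbitrary function of $G$, let alone of the covariates. We use three steps instead.

First, we treat fixed designs in a form that survives conditioning on any $o(n)$ bits about the labels. This combines the tree inequality of [EKPS00] with Guerra's interpolation at fixed overlap, as used in [EK18].

Second, suppose an adaptive rule has learned nothing macroscopic by time $t$. Its choices carry at most $n$ bits, so its data lie within Frobenius distance $O(\sqrt n)$ of non-adaptive data. We deduce that its posterior is still a fixed distance below the threshold.

Third, we show that $\eta n$ further requests cannot close that distance. They could only do so if the posterior mean were concentrated on the newly measured vertices. An inequality for many posterior samples rules this out.

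**Organization:** Sections 2–4 prove Theorem 1(i). Section 5 proves Theorem 1(ii), and Section 6 proves Theorem 2.

**Notation:** The norm $\|\cdot\|$ is Euclidean or Frobenius. A subscript $T$ restricts to the rows in $T$. Constants $c,C$ do not depend on $n$ or on the truncation parameters $R,\Delta$ below, while $C_*$ may depend on $R,\Delta$. We write $X=(\sigma,u)$ and $\Theta=\sigma u^\top/\sqrt n$. The law of $\sigma$ given $G$ is $\pi_G$, and $\pi=\pi_G\otimes\mathcal N(0,I_p)$.

## 2 Weak Recovery under the Threshold: Fixed Designs

For a random vector $\xi$, a $\sigma$-field $\mathcal G$ and a fresh standard Gaussian $Z$, define
$$\mathcal D(\xi\mid\mathcal G)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi+Z\mid\mathcal G)\,\|\,\mathrm{law}(Z)\big).$$
We use the following standard facts.

- **(D1)** $\mathcal D(\xi\mid\mathcal G)=\frac12\mathbb E\|\xi\|^2-I(\xi;\xi+Z\mid\mathcal G)\ge\frac12\mathbb E\|\mathbb E[\xi\mid\mathcal G]\|^2$. Adding a discrete variable to $\mathcal G$ raises $\mathcal D$ by at most its entropy.
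- **(D2)** $\frac{d}{ds}\mathcal D(\sqrt s\,\xi\mid\mathcal G)=\frac12\mathbb E\|\mathbb E[\xi\mid\mathcal G,\sqrt s\,\xi+Z]\|^2$ [GSV05].
- **(D3)** The entropy inequality: $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^F$. In particular, $\mathbb EF(\xi+Z)\le\mathcal D(\xi\mid\mathcal G)$ if $e^F$ is a $\mathcal G$-measurable density relative to the law of $Z$.
- **(D4)** Any law $\nu$ can be coupled to the standard Gaussian $\mathcal N$ with mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathcal N)$ [Tal96].

### 2.1 The Posterior of the Graph

Bayes' rule gives
$$\pi_G(\sigma)\propto\exp\Big(\beta_n\sum_{ij\in E}\sigma_i\sigma_j-\frac{c_n}{2n}\Big(\sum_i\sigma_i\Big)^2\Big),\quad\beta_n=\operatorname{artanh}\theta+O(1/n),\quad c_n=O(1).\tag{1}$$
The labeled graph converges locally to a Poisson$(d)$ tree carrying the broadcast process with edge correlation $\theta$ [MNS15]. The expected number of vertices at distance $r$ from $i$ is at most $d^r$. Hence $\chi([n])\to1/(1-\lambda^2)$ in $L^1$.

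Consider a broadcast on a tree with root $o$ and depth $r$, and write $|j|$ for the depth of $j$. Reveal generation $r$, denoted $\partial_r$, and the variables $Y_j=\sqrt{w_j}\sigma_j+\mathcal N(0,1)$. Then
$$\mathbb E\big[\mathbb E[\sigma_o\mid Y,\sigma_{\partial_r}]^2\big]\le\sum_j\theta^{2|j|}w_j+\theta^{2r}|\partial_r|.\tag{2}$$
This is the recursion of [EKPS00]. An edge multiplies the mean squared posterior mean by $\theta^2$, and $Y_j$ alone gives at most $w_j$. Two independent symmetric observations with posterior means of sizes $a,b$ combine to give $(a^2+b^2-2a^2b^2)/(1-a^2b^2)\le a^2+b^2$.

Fix $R$ and $\Delta$. Call $i$ *good* if its closed ball of radius $R$ induces a tree whose vertices have degree at most $\Delta$ in $G$. Each vertex lies in at most $C_*$ such balls. The fraction of bad vertices vanishes as $n\to\infty$ and then $\Delta\to\infty$.

Let $N_i=\{j:\operatorname{dist}(i,j)<R\}$, and let $\nu_i$ be the law of $\sigma_{N_i}$ given $(G,\sigma_{N_i^c})$.

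**Lemma 1.** *(a) For good $i$, the law $\nu_i$ is within $C_*(1+|\sum_j\sigma_j|)/n$ in total variation of the broadcast conditioned on the labels at distance $R$.*

*(b) For fixed $r$, the expected total variation distance between the marginal of $\nu_i$ on the closed $r$-ball and the unconditioned broadcast vanishes as $n\to\infty$ and then $R\to\infty$.*

**Proof.** Part (a) follows from (1). On the limiting tree, conditioning on generation $R$ tilts the $r$-ball by $\prod_{j\in\partial_r}(1+m_j\sigma_j)$, where $m_j$ is the posterior mean computed in the subtree of $j$. By (2), $\mathbb E\sum_jm_j^2\le d^r\lambda^{2(R-r)}\to0$. This gives (b). ∎

### 2.2 Designs that Depend on Side Information

In this subsection $W$ is any random variable with $I(\sigma;W\mid G)=o(n)$. The vector $w\in[0,\bar w]^n$ is a function of $(G,W)$, with $\bar w$ fixed. Put $a^*=(\sqrt{w_i}\,\sigma_i)_{i\le n}$.

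**Lemma 2.** $\mathcal D(a^*\mid G,W)\le\frac n4\mathbb E\chi(w)+o(n)$.

**Proof.** For a law $\nu$ on $\{\pm1\}^{N_i}$, let $1-\Phi_i(\nu,w)$ be the least mean squared error for $\sigma_i$ given $(Y_j)_{j\in N_i}$ under the prior $\nu$. Then $\Phi_i$ is convex in $\nu$ and Lipschitz in total variation, uniformly in $w$. Set
$$e_i=\sup_{w\ge0}\big(\Phi_i(\nu_i,w)-(Kw)_i\big)_+.$$
Reveal also the labels at distance $r$, and apply Lemma 1, the Markov property on the tree, and (2). This gives $\limsup_R\limsup_n\mathbb Ee_i\le\lambda^{2r}$ for every $r$, so the limit is zero.

We now remove $W$. Let $\xi$ reveal each label independently with probability $q$. There is $q_0\in(\frac12,1)$, depending on $\bar w$, such that $Y_j$ can be simulated from $(\xi_j,w_j)$ whenever $q\ge q_0$. Moreover
$$\frac d{dq}I(W;\xi\mid G)=\sum_jI(W;\sigma_j\mid G,\xi_{-j}).$$
The integral of this over $q$ is $o(n)$, so it is $o(n)$ at some $q\in[q_0,(1+q_0)/2]$. Fix that $q$.

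Condition on a graph in which $i$ is good. Every erasure pattern on $N_i$ has probability at least $1/C_*$. The chain rule therefore gives
$$I(W;\sigma_{N_i}\mid\xi_{N_i^c})\le C_*\sum_{j\in N_i}I(W;\sigma_j\mid\xi_{-j}).$$
Sum over good $i$ and use Pinsker's inequality. On average over $i$, the law of $\sigma_{N_i}$ given $(G,W,\xi_{N_i^c})$ is within $o(1)$ of its law given $(G,\xi_{N_i^c})$. The latter law is a mixture of the $\nu_i$.

Let $m_i=\mathbb E[\sigma_i\mid G,W,Y]$. Replacing $Y_{N_i^c}$ by $\xi_{N_i^c}$ can only increase $\mathbb E[m_i^2\mid G,W]$. By convexity of $\Phi_i$, after letting $\Delta$ and then $R$ grow,
$$\sum_i\mathbb E[w_im_i^2]\le n\,\mathbb E\chi(w)+o(n).$$
Apply this to $sw$ and integrate (D2) over $s\in[0,1]$. ∎

**Lemma 3.** *Let $u^*\sim\mathcal N(0,I_p)$ be independent of $(G,W,\sigma)$. If $\mathbb E(\chi(w)-\gamma)_+\to0$, then $\mathcal D(a^*u^{*\top}/\sqrt n\mid G,W)=o(n)$.*

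**Proof.** Multiplying $\sigma$ by an independent uniform sign, we may assume that $\nu=\mathrm{law}(a^*\mid G,W)$ is symmetric. Write $Q(a,a')=\langle a,a'\rangle/n$ and $c=p/n$.

*Reduction to a symmetric matrix.* Let $\varphi(t)$ be the value of $\mathcal D(\cdot\mid G,W)$ at the pair
$$\Big(\sqrt{t/n}\;a^*u^{*\top},\ \sqrt{c(1-t^2)/(2n)}\;a^*a^{*\top}\Big).$$
Let $\langle\cdot\rangle_t$ average over a posterior sample $(a,u)$, and let $Q=Q(a,a^*)$. By (D2),
$$2\varphi'(t)=\mathbb E\langle Q\,u\cdot u^*\rangle_t-pt\,\mathbb E\langle Q^2\rangle_t.$$
The posterior log-weight depends on $u^*$ through the term $tQ\,u\cdot u^*$. Gaussian integration by parts in $u^*$ gives
$$\mathbb E\langle Q\,u\cdot u^*\rangle_t=t\,\mathbb E\big[\langle Q^2\|u\|^2\rangle_t-\|\langle Qu\rangle_t\|^2\big]\le pt\,\mathbb E\langle Q^2\rangle_t+O(\sqrt p),$$
since $u$ is marginally standard Gaussian. So $\varphi(1)\le\varphi(0)+o(n)$.

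*Reduction to a vector.* We have
$$\varphi(0)=\mathbb E\log\int\exp\Big(H(a)-\tfrac12\operatorname{Var}H(a)+\tfrac p2Q(a,a^*)^2\Big)\nu(da),$$
where $H$ is a centered Gaussian process with covariance $\frac p2Q(a,a')^2$. By symmetry we may restrict to $Q(a,a^*)\ge0$ at a cost of $\log2$. Cut this range into finitely many slices $x\le Q(a,a^*)<x+\epsilon$. Given $(G,W,a^*)$, the log-integral over each slice concentrates within $O(\sqrt n)$ of its mean.

On slice $x$, interpolate between $H$ and $\sqrt{cx}\,\langle z,a\rangle$, with $z$ standard Gaussian. The second covariance exceeds the first by $pxQ-\frac p2Q^2\le\frac p2x^2$, so the replacement costs at most $\frac p4x^2$. On the slice, also $\frac p2Q^2\le pxQ-\frac p2x^2+\frac p2\epsilon^2$. Dropping the constraint, the mean for slice $x$ is at most
$$f(cx,a^*)-\tfrac p4x^2+\tfrac p2\epsilon^2,\qquad f(s,a^*)=\mathbb E_z\log\int e^{\sqrt s\langle a,\sqrt sa^*+z\rangle-s\|a\|^2/2}\nu(da).$$

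Let $x^*$ maximize this bound. It takes boundedly many values, so Lemma 2 applies with side information $(W,x^*)$ and weights $cx^*w$. With (D3), it gives
$$\mathbb Ef(cx^*,a^*)\le\tfrac n4c^2\,\mathbb E[x^{*2}\chi(w)]+o(n).$$
Therefore $\varphi(0)\le\frac p4\mathbb E[x^{*2}(c\chi(w)-1)]+\frac p2\epsilon^2+o(n)$. Since $c\to1/\gamma$, letting $\epsilon\to0$ finishes the proof. ∎

## 3 Weak Recovery under the Threshold: Adaptive Rules

Stop the rule before any request that would make $\kappa\chi(S_t)>1-\varepsilon$. Since $\chi$ is increasing, this changes the run with vanishing probability. Fix $\delta>0$ with $2\mu\delta+\delta^2\le\varepsilon\gamma(1-\lambda^2)$. At any time $t$,
$$w=\mu\mathbf 1_{S_t}+\delta\mathbf 1\quad\text{satisfies}\quad\mathbb E(\chi(w)-\gamma)_+\to0.\tag{3}$$

The choices of the rule cancel in Bayes' formula. Thus, with $\phi=\sqrt\mu\,\Theta_{S_t}$, the law of $X$ given $\mathcal F_t$ is
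$$\pi_b(dX)\propto e^{\langle b,\phi\rangle-\|\phi\|^2/2}\,\pi(dX),\qquad b=B_{S_t}.\tag{4}$$
Call a sequence of times $t=t_n$ *quiet* if $\mathbb E\|\mathbb E[\Theta\mid\mathcal F_t]\|^2=o(n)$. Time $0$ is quiet, and we will show that quietness propagates.

### 3.1 A Quiet Posterior Is Strictly Subcritical

**Proposition 1.** *If $t$ is quiet, then $\mathcal D(\sqrt\delta\,\Theta\mid\mathcal F_t)=o(n)$.*

**Proof.** Write $S=S_t$ and $b=B_S$. Let $\bar\phi(b)$ be the mean of $\phi$ under $\pi_b$.

*Coupling with a fixed design.* The noise matrix satisfies $I(Z;G,S)\le n\log2$. By (D4) there is a standard Gaussian $Z^\circ$, independent of $(G,S)$, with $\mathbb E\|Z-Z^\circ\|^2=O(n)$. Draw a fresh $X^\circ\sim\pi$ and put $b'=\phi(X^\circ)+Z^\circ_S$. Then $\mathbb E\|b-b'\|^2=O(n)$.

The pair $(\sqrt\mu\,\Theta_S,\sqrt\delta\,\Theta)$ is an isometric image of the signal in Lemma 3, with $w$ as in (3). That lemma applies to $X^\circ$ with $W=S$. The chain rule and (D1) then give $\mathbb E\|\bar\phi(b')\|^2=o(n)$. Quietness gives the same bound for $b$. Since
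$$\mathrm{KL}(\pi_b\|\pi_{b'})+\mathrm{KL}(\pi_{b'}\|\pi_b)=\langle b-b',\bar\phi(b)-\bar\phi(b')\rangle,$$
Cauchy–Schwarz yields $J:=\mathbb E\,\mathrm{KL}(\pi_b\|\pi_{b'})=o(n)$.

Keep the joint law of $(G,S,b,b')$, and take $b'$ independent of $X$ given $(G,S,b)$. By convexity, the law of $(X,b')$ given $(G,S)$ has expected divergence at most $J$ from that of $(X^\circ,b')$. Applying the chain rule with $X$ first,
$$I(X;S\mid G)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(b'-\phi(X)\mid G,S,X)\,\|\,\mathcal N\big)\le J.\tag{5}$$
By (D4) there is a standard Gaussian $Z'$, independent of $(G,S,X)$, with $\mathbb E\|b'-\phi(X)-Z'\|^2=o(n)$.

*Adding a weak observation.* Let $Y$ be $\sqrt\delta\,\Theta$ plus fresh noise. Define
$$F(b,y)=\log\int e^{\langle b,\phi\rangle-\|\phi\|^2/2+\sqrt\delta\langle y,\Theta\rangle-\delta\|\Theta\|^2/2}\,d\pi,$$
and let $F_0(b)$ be the same expression with $\delta=0$. Under the prior $\pi_b$, the density of $Y$ relative to the Gaussian is $e^{F(b,\cdot)-F_0(b)}$. Data processing and $\mathbb EF_0(b')\ge0$ give
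$$\mathcal D(\sqrt\delta\,\Theta\mid\mathcal F_t)=\mathbb E[F(b,Y)-F_0(b)]\le J+\mathbb EF(b',Y).$$

Stack $(b,y)$ into one matrix $A$. The stacked signal has the form $vu^\top$, and integrating out $u$ shows that $\nabla F(A)$ is an average of the matrices $vv^\top A/(1+\|v\|^2)$. Hence $\|\nabla F(A)\|\le\|A\|_{\rm op}$, which is $O(\sqrt n)$ in $L^2$ for the matrices at hand. We may thus replace $b'$ by $\phi(X)+Z'$ at a cost of $o(n)$.

After averaging over the noise, the result depends on $u$ only through $\|u\|=\sqrt p+O_{L^2}(1)$. So we may also replace $u$ by an independent copy, at a cost of $O(\sqrt n)$. By (5), $I(\sigma;S\mid G)=o(n)$. Now (D3) and Lemma 3, with $W=S$, give $\mathbb EF(b',Y)\le o(n)$. ∎

### 3.2 Inequalities for Posterior Samples

**Lemma 4.** *If $\xi,\xi'$ are jointly distributed and have the same law given $\mathcal G$, then*
$$\mathbb E\langle\xi,\xi'\rangle\le2I(\xi;\xi'\mid\mathcal G)+2\mathcal D(\sqrt2\,\xi\mid\mathcal G).$$

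**Proof.** Suppress $\mathcal G$. Let $Y=\xi+\xi'+Z$ and $\iota=I(\xi;\xi')$. Then
$$I(\xi,\xi';Y)\le\iota+I(\xi;Y\mid\xi')+I(\xi';Y\mid\xi)\le\iota+\mathbb E\|\xi\|^2.$$
By (D1), $\mathcal D(\xi+\xi')\ge\mathbb E\langle\xi,\xi'\rangle-\iota$. On the other hand, $Y=(\xi+Z_1)+(\xi'+Z_2)$ with independent $Z_1,Z_2\sim\mathcal N(0,I/2)$. Data processing gives $\mathcal D(\xi+\xi')\le2\mathcal D(\sqrt2\,\xi)+\iota$. ∎

Fix times $s\le t$ and let $T=S_t\setminus S_s$. Let $U$ consist of independent uniform vertices, whose number is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Let $\mathcal H$ be generated by $(\mathcal F_t,U,\sigma_U)$, and set
$$m=\mathbb E[\sigma\mid\mathcal H],\qquad\Sigma=\operatorname{Cov}(\sigma\mid\mathcal H),\qquad\bar\Theta=\mathbb E[\Theta\mid\mathcal H].$$
The pinning lemma [Mon08, RT12], valid for any law on $\{\pm1\}^n$, gives $\mathbb E\|\Sigma\|^2=O(n^{3/2})$.

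Let $X^1,X^2,\dots$ be independent samples from the law of $X$ given $\mathcal H$. Let $\mathcal E\in\mathcal H$ have probability bounded away from zero. A prime on $\mathbb E$, $\mathrm{law}$, $I$ or $\mathcal D$ denotes conditioning on $\mathcal E$.

**Lemma 5.** *Let $\pi^{(s)}$ be the law of $X$ given $\mathcal F_s$. For fixed $k$,*
$$\mathbb E'\,\mathrm{KL}\big(\mathrm{law}'(X^1,\dots,X^k\mid\mathcal F_s)\,\|\,(\pi^{(s)})^{\otimes k}\big)\le\binom k2\mu\,\mathbb E'\|\bar\Theta_T\|^2+o(n).$$

**Proof.** Condition on $(\mathcal F_s,U)$. Let $y$ list $\sigma_U$ and the rows read between times $s$ and $t$. Let $\ell(X,y)$ be its density given $X$, relative to uniform signs and pure noise rows. Put $L(y)=\int\ell(X,y)\,\pi^{(s)}(dX)$. The joint density of $(X^1,\dots,X^k,y)$ is $L^{1-k}\prod_a\ell(X^a,y)$.

Run the same rule on rows with mean matrix $\sqrt\mu\sum_a\Theta^a$, and take uniform signs on $U$. This defines a probability density $\tilde\ell(X^1,\dots,X^k,y)$ in $y$. Completing the square,
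$$\prod_a\ell(X^a,y)\le2^{k|U|}\exp\Big(\mu\sum_{a<b}\langle\Theta^a_T,\Theta^b_T\rangle\Big)\,\tilde\ell.$$
Compare the law conditioned on $\mathcal E$ with the law that draws the $X^a$ independently from $\pi^{(s)}$ and then $y$ from $\tilde\ell$. The divergence is at most
$$\binom k2\mu\,\mathbb E'\|\bar\Theta_T\|^2+k\sqrt n\log2-(k-1)\mathbb E'\log L-\log\mathbb P(\mathcal E).$$
Since $\mathbb E[1/L]\le1$, Jensen's inequality gives $-\mathbb E'\log L\le-\log\mathbb P(\mathcal E)$. Discarding $(y,U)$ only decreases the divergence. ∎

Define
$$\mathcal K_k=\mathbb E'\,\mathrm{KL}\big(\mathrm{law}'(\sigma^1,\dots,\sigma^k\mid G)\,\|\,\pi_G^{\otimes k}\big),\qquad\rho=\langle\sigma^1,\sigma^2\rangle/n.$$
Let $\ell_\sigma(G)$ be the density of $G$ given $\sigma$, relative to $\mathbb G(n,d/n)$. Let $\tilde{\mathbb P}$ be the law under which $\sigma^1,\sigma^2$ are independent and uniform, and $G$ has conditional density proportional to $\ell_{\sigma^1}\ell_{\sigma^2}$. Its edges are conditionally independent, with probabilities
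$$p_{ij}=\frac dn(1+\theta\sigma^1_i\sigma^1_j)(1+\theta\sigma^2_i\sigma^2_j)(1+O(1/n)).$$

**Lemma 6.** $n\,\mathbb E'\rho^2+\mathrm{KL}\big(\mathrm{law}'(G,\sigma^1,\sigma^2)\,\|\,\tilde{\mathbb P}\big)\le C\mathcal K_2+O(1)$.

**Proof.** Call the divergence $\mathcal K$. As in [MNS15], the normalizing constant of $\ell_{\sigma^1}\ell_{\sigma^2}$ is
$$z=\prod_{i<j}\Big(1+\frac{\lambda^2\sigma^1_i\sigma^1_j\sigma^2_i\sigma^2_j}{n-d}\Big)\le Ce^{\lambda^2n\rho^2/2}.$$
Let $L(G)$ be the average of $\ell_\sigma(G)$ over $\sigma$. The graph together with two independent samples from $\pi_G$ has density $z/L$ relative to $\tilde{\mathbb P}$. Bounding $-\mathbb E'\log L$ as above,
$$\mathcal K\le\mathcal K_2+\tfrac12\lambda^2n\,\mathbb E'\rho^2+O(1).$$
Fix $\beta\in(\lambda^2,1)$. Since $\tilde{\mathbb E}e^{\beta n\rho^2/2}\le(1-\beta)^{-1/2}$, (D3) gives $\frac12\beta n\,\mathbb E'\rho^2\le\mathcal K+O(1)$. Combine the two bounds. ∎

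The last ingredient says that a small posterior mean cannot sit on a small set. It is proved in Section 4.

**Proposition 2.** *For all $C_1,\epsilon_1>0$ there is $\eta_0>0$ with the following property. Suppose $x\in(0,\eta_0]$ is constant and $\mathcal K_k\le C_1k^2x^2n+o(n)$ for every fixed $k$. Then*
$$\mathbb E'\max_{|T|\le\eta_0n}\|m_T\|^2\le\epsilon_1xn+o(n).$$

### 3.3 Proof of Theorem 1(i)

Suppose $s$ is quiet and $t\le s+\eta n$, with $\eta$ to be chosen. By (4), $\mathbb E[u\mid\sigma,\mathcal H]=\Gamma\sigma$, where
$$\Gamma\sigma=\frac{\sqrt{\mu/n}}{1+\mu|S_t|/n}\sum_{i\in S_t}\sigma_iB_i.$$
Here $\|\Gamma\|_{\rm op}\le C_0$ with high probability, since $\|B\|_{\rm op}=O(\sqrt n)$. Also
$$\bar\Theta=(mm^\top+\Sigma)\Gamma^\top/\sqrt n.\tag{6}$$

We claim that $\|m\|^2/n\to0$ in probability. Otherwise, along a subsequence, there is a constant $x>0$ for which
$$\mathcal E=\{xn\le\|m\|^2\le2xn,\ \|\Gamma\|_{\rm op}\le C_0\}$$
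has probability bounded below. The constants that follow do not depend on $x$, $\eta$ or $\mathbb P(\mathcal E)$. By (6),
$$\mathbb E'\|\bar\Theta\|^2\le Cx^2n+o(n),\qquad\mathbb E'\|\bar\Theta_T\|^2\le Cx\,\mathbb E'\|m_T\|^2+o(n).\tag{7}$$

Lemma 5, applied between times $0$ and $t$, gives
$$\mathcal K_k\le\binom k2\mu\,\mathbb E'\|\bar\Theta\|^2+o(n)\le C_1k^2x^2n+o(n).\tag{8}$$
Since $\mathbb E'\rho\ge x$, Lemma 6 and the first inequality of (8) give $\mathbb E'\|\bar\Theta\|^2\ge cx^2n-o(n)$.

Proposition 1 and (D1), with the variable $\mathbf 1_{\mathcal E}$, give $\mathcal D'(\sqrt\delta\,\Theta\mid\mathcal F_s)=o(n)$. Apply Lemma 4 to $\sqrt{\delta/2}\,\Theta^1$ and $\sqrt{\delta/2}\,\Theta^2$, and then Lemma 5 between $s$ and $t$:
$$\tfrac\delta2\,\mathbb E'\|\bar\Theta\|^2\le2I'(X^1;X^2\mid\mathcal F_s)+o(n)\le2\mu\,\mathbb E'\|\bar\Theta_T\|^2+o(n).$$
With (7), we obtain a constant $c_0\in(0,1)$ such that
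$$\mathbb E'\|m_T\|^2\ge c_0xn-o(n).\tag{9}$$

Take $\eta_0$ from Proposition 2 with $\epsilon_1=c_0/2$, and choose $\eta=c_0\eta_0$. As $\|m_T\|^2\le|T|\le\eta n$, inequality (9) forces $x\le\eta_0$. Then (8) and Proposition 2 contradict (9). This proves the claim.

By (6) and uniform integrability of $\|u\|^2/n$, time $t$ is quiet. The step $\eta$ does not depend on $s$, so boundedly many steps reach $t=n$. There, any estimator satisfies
$$\mathbb E\langle\sigma,\hat\sigma\rangle^2\le n\,\mathbb E\|mm^\top+\Sigma\|=o(n^2).\qquad∎$$

## 4 Delocalization: Proof of Proposition 2

For good $i$, let $f_i(G,\sigma)$ be the broadcast posterior mean of $\sigma_i$ given the labels at distance $R$, and let
$$g_i=\sigma_i-\mathbb E[\sigma_i\mid G,\sigma_{N_i^c}].$$
For bad $i$, let $f_i=\sigma_i$ and $g_i=0$. Write $\bar f,\bar g$ for their means given $\mathcal H$. By Lemma 1(a),
$$\mathbb E'\|m-\bar f-\bar g\|^2=o(n).$$
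We show that $\bar g$ is spread out and that $\bar f$ is small. Both lemmas assume the bound on $\mathcal K_k$ in Proposition 2.

**Lemma 7.** *If $x\le\eta\le1$, then $\mathbb E'\max_{|T|\le\eta n}\|\bar g_T\|^2\le C_*\eta^{1/4}xn+o(n)$.*

**Proof.** We first show, by Chatterjee's exchangeable pair method [Cha07], that for every graph and every $h\in\mathbb R^n$,
$$\log\pi_G(e^{\langle h,g\rangle})\le C_*\|h\|^2.\tag{10}$$
Let $\Phi=\langle h,g\rangle$. For good $i$, resample $\sigma_{N_i}$ from $\nu_i$ to get $\sigma^{(i)}$ and $\Phi^{(i)}$. By (1), $|\Phi-\Phi^{(i)}|\le\sum_jJ_{ij}|h_j|$. Here $J_{ij}=4$ if $i,j$ are good and their closed balls meet, and $J_{ij}=C_*/n$ otherwise. Exchangeability gives, for $t\ge0$,
$$|\pi_G(g_ie^{t\Phi})|=\tfrac12\big|\mathbb E[(\sigma_i-\sigma_i^{(i)})(e^{t\Phi}-e^{t\Phi^{(i)}})\mid G]\big|\le t\sum_jJ_{ij}|h_j|\,\pi_G(e^{t\Phi}).$$
As $\|J\|_{\rm op}\le C_*$, the derivative of $\log\pi_G(e^{t\Phi})$ is at most $C_*t\|h\|^2$. This proves (10).

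By (10) and (D3), every law $\nu$ satisfies $\|\nu(g)\|^2\le C_*\mathrm{KL}(\nu\|\pi_G)$. Expand $\mathcal K_{2k}$ by the chain rule. Its terms increase, by exchangeability and convexity, so term $k+1$ is at most $\mathcal K_{2k}/k$. Therefore any function $h$ of $(G,\sigma^1,\dots,\sigma^k)$ satisfies
$$\mathbb E'\big[2\langle h,\bar g\rangle-\|h\|^2\big]\le\mathbb E'\big\|\mathbb E'[g(\sigma^{k+1})\mid G,\sigma^1,\dots,\sigma^k]\big\|^2\le C_*kx^2n+o(n).\tag{11}$$

Write $\frac1k\sum_{a\le k}g(\sigma^a)=\bar g+\xi$, so that $\mathbb E'\xi_i^4\le C/k^2$. Take
$$h_i=\operatorname{sgn}(\bar g_i+\xi_i)\,(|\bar g_i+\xi_i|-\tau)_+.$$
If $|\xi_i|\le\tau$, then $h_i$ lies between $0$ and $\bar g_i$, and $|h_i|\ge|\bar g_i|-2\tau$. Otherwise $|h_i-\bar g_i|\le2|\xi_i|$. In both cases
$$2h_i\bar g_i-h_i^2\ge(|\bar g_i|-2\tau)_+^2-4\xi_i^4/\tau^2.$$
Also $\|\bar g_T\|^2\le8\tau^2|T|+2\sum_i(|\bar g_i|-2\tau)_+^2$. So (11) gives
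$$\frac1n\mathbb E'\max_{|T|\le\eta n}\|\bar g_T\|^2\le8\tau^2\eta+C_*kx^2+\frac C{k^2\tau^2}+o(1).$$
Choose $k=\lceil\eta^{1/4}/x\rceil$ and $\tau^2=x\eta^{-3/4}$. ∎

**Lemma 8.** *For each $\epsilon\in(0,1)$ there are $R,\Delta$ such that, for all sufficiently small $x$,*
$$\mathbb E'\|\bar f\|^2\le(C\sqrt\epsilon\,x+C_*x^2)\,n+o(n).$$

**Proof.** The left side equals $\mathbb E'F$, where $F=\sum_if_i(G,\sigma^1)f_i(G,\sigma^2)$. We compare it with its value under $\tilde{\mathbb P}$. In this proof $\tilde{\mathbb E}$ is conditional on $(\sigma^1,\sigma^2)$.

*Step 1: an exponential moment.* Let $\nabla_eF=F(G+e)-F(G-e)$ and $V=\sum_ep_e(\nabla_eF)^2$. Term $i$ changes only if, in one of the two graphs, $i$ is good and its closed ball contains an endpoint of $e$. Hence $|\nabla_eF|\le C_*$.

Similarly, $\nabla_{e'}\nabla_eF\ne0$ requires a path of length at most $2R$ from $e'$ to $e$, through vertices of degree at most $\Delta+2$. Given $e'$, at most $C_*n$ pairs $e$ qualify. Hence $|\nabla_{e'}V|\le C_*$.

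We use the entropy method [BL98]. In one coordinate, $\operatorname{Ent}(e^{tF})\le\operatorname{Cov}(tF,e^{tF})$. Tensorizing, for $0\le t\le1/C_*$,
$$\operatorname{Ent}(e^{tF})\le3t^2\,\tilde{\mathbb E}[Ve^{tF}].\tag{12}$$
Since $V\le C_*n$, the law tilted by $e^{tF}$ has divergence at most $C_*t^2n$ from the untilted law. Integrating the analogue of (12) for the function $V$ gives $\log\tilde{\mathbb E}e^{tV}\le t\,\tilde{\mathbb E}V+C_*t^2n$. By (D3), the mean of $V$ under the tilt by $e^{tF}$ is at most $\tilde{\mathbb E}V+C_*tn$. Integrating (12) now yields
$$\log\tilde{\mathbb E}e^{tF}\le t\,\tilde{\mathbb E}F+3t^2\,\tilde{\mathbb E}V+C_*t^3n.$$
By (D3) and Lemma 6,
$$\mathbb E'F\le\mathbb E'\tilde{\mathbb E}F+3t\,\mathbb E'\tilde{\mathbb E}V+C_*t^2n+Cx^2n/t+o(n).\tag{13}$$

*Step 2: passage to a tree.* Each $\sigma^a$ is asymptotically balanced. Under $\tilde{\mathbb P}$ the graph is then locally a four-type Poisson tree, with type frequencies $(1\pm\rho)/4$. Thus
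$$\tilde{\mathbb E}F=n\Psi(\rho)+o(n),\qquad\tilde{\mathbb E}V=n\Upsilon(\rho)+o(n),$$
where $\Psi,\Upsilon$ are expectations of bounded functions of trees of bounded depth.

At $\rho=0$ we have a Poisson$(d)$ tree with two independent broadcasts. Relative to this, the law up to depth $R+1$ has density
$$\prod_{|j|\le R+1}(1+\rho\,\sigma^1_j\sigma^2_j)\prod_{|j|\le R}e^{-\rho\lambda^2\sigma^1_j\sigma^2_j}.\tag{14}$$
So $\Psi$ and $\Upsilon$ are smooth. Also $\Psi(0)=0$, because $f_i$ is odd in $\sigma$.

We claim that $|\Psi'(0)|\le\epsilon$ and $\Upsilon(0)\le\epsilon$ for suitable $R,\Delta$. Lemma 6 gives $\mathbb E'\rho^2\le Cx^2+o(1)$. So the claim, Taylor expansion, and (13) with $t=x/\sqrt\epsilon$ prove the lemma.

*Step 3: the claim.* Let $\Delta\to\infty$ first, by dominated convergence, so that every vertex is good. Flipping alternate generations, we may assume $\theta\ge0$. Let $\mathrm E$ average over one broadcast on a given tree.

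Each $f_i$ is increasing. For increasing, centered $h$, the FKG inequality gives $0\le\mathrm E[f_ih]\le\mathrm E[\sigma_ih]$, since the difference is an averaged conditional covariance. Hence
$$0\le\mathrm E[f_if_j]\le\mathrm E[f_i\sigma_j]\le\theta^{\operatorname{dist}(i,j)}.\tag{15}$$
By (2), $\mathrm Ef_i^2\to0$ almost surely as $R\to\infty$, for each $i$. So both expectations in (15) tend to zero.

Differentiating (14) gives $|\Psi'(0)|\le\mathbb E\sum_j\mathrm E[f_o\sigma_j]^2$. The terms are dominated by $\theta^{2|j|}$, whose expected sum is $1/(1-\lambda^2)$. Thus $\Psi'(0)\to0$.

For $\Upsilon(0)$, join the roots of two independent Poisson trees by an edge $e$, and run both broadcasts on the union. Let $f_i^-$ be computed without $e$, and put $\delta_i=f_i-f_i^-$. Then
$$\Upsilon(0)=\frac d2\,\mathbb E\Big(\sum_i\delta_i(\sigma^1)f_i(\sigma^2)+f_i^-(\sigma^1)\delta_i(\sigma^2)\Big)^2.$$
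The message map $y\mapsto\operatorname{artanh}(\theta\tanh y)$ is bounded and $\theta$-Lipschitz. So $|\delta_i|\le C\theta^{|i|}$, where $|i|$ is the depth of $i$ in its own tree. Splitting the sum by tree and by term,
$$\Upsilon(0)\le C\,\mathbb E\sum_{i,j}\theta^{|i|+|j|}\big(\mathrm E[f_if_j]+\mathrm E[f_i^-f_j^-]\big),$$
with $i,j$ in the first tree.

Consider pairs that branch at depth $a$, with arms of lengths $b$ and $c$. Their expected number is $d^{a+b+c}$, and by (15) each contributes at most $2\theta^{2(a+b+c)}$. The dominating series therefore has expectation $2(1-\lambda^2)^{-3}$. Each term tends to zero, so $\Upsilon(0)\to0$. ∎

To prove Proposition 2, choose $\epsilon$ small in Lemma 8, which fixes $R$ and $\Delta$. Then choose $\eta_0$ small in Lemmas 7 and 8. ∎

## 5 Weak Recovery with a Weighted Spectral Estimator

We now prove Theorem 1(ii). Let $M_{ij}=\theta^{\operatorname{dist}(i,j)}$ if $i,j\in S$ are within distance $r$ and are both good for the parameters $(r,\Delta)$. Let $M_{ij}=0$ otherwise. Then $M$ has bounded absolute row sums, and
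$$\lim_{r\to\infty}\lim_{\Delta\to\infty}\limsup_{n\to\infty}\ \mathbb E\max_S\big|\chi(S)-\|M\|^2/n\big|=0.\tag{16}$$
Indeed, the difference is at most $n^{-1}\sum K_{ij}$, summed over pairs that are distant or contain a bad vertex.

Fix $r,\Delta$ so that $\kappa\|M\|^2/n\ge1+\varepsilon/2$ with probability at least $1/2$, and work on that event. Constants may now depend on $r,\Delta$. Let $M_+$ be the positive semidefinite part of $M$, and set
$$\Lambda=\sqrt p\,M_+/\|M_+\|,\qquad\Omega=\Lambda(I+\Lambda)^{-1}.$$
These matrices vanish outside $S\times S$. The estimator is a truncation of $\Omega^{1/2}y$, where $y$ is the top left singular vector of $\Omega^{1/2}B$.

**Lemma 9.** *We have $\operatorname{tr}\Lambda^2=p$ and $\|\Lambda\|_{\rm op}\le C$. With high probability, $\frac\mu n\sigma^\top\Lambda\sigma\ge1+c$.*

**Proof.** The trace identity is immediate. The norm bound follows from $\sqrt n\,\|M_+\|\ge\operatorname{tr}M\ge\|M\|^2/C\ge cn$.

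Write $\sigma^\top M\sigma-\|M\|^2=\sum_iq_i$, where $q_i=\sum_jM_{ij}(\sigma_i\sigma_j-M_{ij})$. Each $q_i$ is bounded and is centered under the broadcast on the $r$-ball of $i$. If $\operatorname{dist}(i,i')\ge R+r$, then $q_{i'}$ is a function of $(\mathcal F_0,\sigma_{N_i^c})$. This covers all but $o(n^2)$ pairs in expectation. Conditioning on $(\mathcal F_0,\sigma_{N_i^c})$ and letting $R\to\infty$ in Lemma 1(b) gives $\mathbb E(\sum_iq_i)^2=o(n^2)$. Therefore
$$\frac\mu n\sigma^\top\Lambda\sigma\ge\frac{\mu\sqrt p}{n}\cdot\frac{\sigma^\top M\sigma}{\|M\|}=\sqrt{\kappa\|M\|^2/n}+o(1).\qquad∎$$

Condition on $(\mathcal F_0,\sigma)$, which is independent of $(u,Z)$. Put $z_0=1+\frac1p\operatorname{tr}\Lambda$.

**Lemma 10.** *There is a constant $\epsilon>0$ such that, with high probability,*
$$\|\Omega^{1/2}Z\|_{\rm op}^2\le p(z_0+o(1)),\qquad\|\Omega^{1/2}B\|_{\rm op}^2\ge p(z_0+\epsilon).$$

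**Proof.** Let $g\in\mathbb R^n$, $h\in\mathbb R^p$ and $g_0\in\mathbb R$ be standard Gaussian. For unit vectors $y,v$, put $x=\Omega^{1/2}y$. Slepian's inequality compares $\langle x,Zv\rangle+\|x\|g_0$ with $\langle x,g\rangle+\|x\|\langle h,v\rangle$, and gives
$$\mathbb E\|\Omega^{1/2}Z\|_{\rm op}\le\mathbb E\max_y\big[\langle(I+\Lambda)^{-1/2}y,\Lambda^{1/2}g\rangle+\|\Omega^{1/2}y\|\,\|h\|\big]\le\sqrt{\operatorname{tr}\Lambda+p}.$$
The last step is Cauchy–Schwarz, with $(I+\Lambda)^{-1}+\Omega=I$. Gaussian concentration proves the first bound.

Rotate so that $u=\|u\|e_1$. Let $b$ be the first column of $B$. Let $v_j$ be column $j$ of $\Omega^{1/2}B/\sqrt p$, and $A=\sum_{j\ge2}v_jv_j^\top$. Put $z=z_0+\epsilon$ and $\mathcal R=(z-A)^{-1}$. It suffices to show that $v_1^\top\mathcal Rv_1>1$.

We work on the event $\|A\|_{\rm op}\le z_0+\epsilon/2$, which fails with exponentially small probability. On this convex event, normalized traces and unit quadratic forms of $\mathcal R$ are $O(n^{-1/2})$-Lipschitz in the noise. So they concentrate.

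Let $\mathcal R_j$ be the resolvent with $v_j$ omitted, and $\omega=\frac1p\mathbb E\operatorname{tr}\Omega\mathcal R$. Then $v_j^\top\mathcal R_jv_j=\omega+o(1)$ uniformly in $j\ge2$. The Sherman–Morrison formula gives
$$(1-v_j^\top\mathcal R_jv_j)\,\mathcal Rv_jv_j^\top=\mathcal R_jv_jv_j^\top,\qquad(1-v_j^\top\mathcal R_jv_j)^{-1}=1+v_j^\top\mathcal Rv_j.$$
By the second identity, $1-\omega$ is bounded away from zero. Sum the first over $j$, take expectations, and use $\mathcal RA=z\mathcal R-I$. With $\tau=z(1-\omega)$, we get
$$\mathbb E[\mathcal R]\,(\tau-\Omega)=(1-\omega)I+o(1)$$
in operator norm. Testing on the top eigenvector of $\Omega$ shows that $\tau-\|\Omega\|_{\rm op}$ is positive and bounded away from zero. Thus $\mathbb E\mathcal R=\frac\tau z(\tau-\Omega)^{-1}+o(1)$. Taking the trace against $\Omega$,
$$z=\zeta(\tau)+o(1),\qquad\zeta(\tau)=\tau+\frac\tau p\operatorname{tr}\Omega(\tau-\Omega)^{-1}.$$

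Now $\zeta(1)=z_0$ and $\zeta'(\tau)=1-\frac1p\operatorname{tr}\Omega^2(\tau-\Omega)^{-2}$. Since $\operatorname{tr}\Lambda^2=p$, we have $\zeta'(\tau)\ge1-\tau^{-2}$ for $\tau\ge1$, and the reverse inequality for $\tau\le1$. Hence $\zeta(\tau)-z_0\ge(\tau-1)^2/\tau$, so $\tau=1+O(\sqrt\epsilon)$.

The vector $b$ is independent of $A$, and $\|\Omega\|_{\rm op}\le1-c$. Therefore
$$v_1^\top\mathcal Rv_1=\frac{b^\top\Lambda b}{pz_0}+O(\sqrt\epsilon)+o(1)=\frac{\frac\mu n\sigma^\top\Lambda\sigma+\frac1p\operatorname{tr}\Lambda}{1+\frac1p\operatorname{tr}\Lambda}+O(\sqrt\epsilon)+o(1).$$
By Lemma 9, this exceeds one when $\epsilon$ is small. ∎

**Proof of Theorem 1(ii).** Let $x=\Omega^{1/2}y$ for the top left singular vector $y$, so that $\|x\|\le1$. We have
$$\|\Omega^{1/2}B\|_{\rm op}=\|B^\top x\|\le\sqrt{\mu/n}\,\|u\|\,|\langle x,\sigma\rangle|+\|\Omega^{1/2}Z\|_{\rm op}.$$
Lemma 10 gives $|\langle x,\sigma\rangle|\ge c\sqrt n$. Set $\hat\sigma_i=\frac c2\sqrt n\,x_i$ if this lies in $[-1,1]$, and $\hat\sigma_i=0$ otherwise. The discarded entries of $x$ have $\ell_1$ norm at most $\frac c2\sqrt n$. So $|\langle\sigma,\hat\sigma\rangle|\ge c^2n/4$ with probability at least $\frac12-o(1)$. ∎

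## 6 Choosing the Vertices: Proof of Theorem 2

**Part (i).** Changing one edge changes $\max_{|S|\le\alpha n}\|M\|^2$ by a bounded amount. Generate $G$ from the labels and independent uniform variables on the pairs. Resampling a label changes $O_{L^2}(1)$ edges, and resampling a pair variable changes an edge with probability $O(1/n)$. By the Efron–Stein inequality, the maximum has variance $O(n)$. With (16), this gives $\max_{|S|\le\alpha n}\chi(S)-\chi_n^*(\alpha)\to0$ in probability. Now apply Theorem 1.

**Part (ii).** By local convergence, the diagonal contributes $\alpha$, and pairs at distance $r\ge1$ contribute $\alpha^2\lambda^{2r}$.

**Part (iii).** Let $D$ be the largest integer with $\mathbb P(\mathrm{Poi}(d)=D)\ge\alpha$. Then $D\sim\log(1/\alpha)/\log\log(1/\alpha)$. Choose $\lfloor\alpha n/D\rfloor$ vertices of degree $D$ whose $2$-balls are trees, and measure their neighbors. Each chosen vertex contributes $D(D-1)$ ordered pairs at distance two, and no pair is counted twice. Hence $\chi(S)\ge\theta^4\alpha(D-1)-o(1)$.

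For the upper bound, any $y>0$ gives
$$\chi(S)\le\frac1n\sum_{i\in S}\psi_i\le\alpha y+\frac1n\sum_i(\psi_i-y)_+.$$
The expectation of the last term tends to $\mathbb E(\psi-y)_+$, where $\psi=\sum_r\theta^{2r}|\partial_r|$ on the Poisson tree. The log-moment generating functions of the partial sums satisfy
$$L_r(s)=s+d\big(e^{L_{r-1}(\theta^2s)}-1\big).$$
By induction, $L_r(s)\le2s/(1-\lambda^2)$ for all $r$ and all small $s\geq 0$. So $\psi$ has an exponential tail, and we take $y=C\log(1/\alpha)$.

**Part (iv).** Put $\omega_i=(1-\lambda^2)\psi_i$. Here $o(1)$ denotes a term that vanishes in probability, uniformly in $S$, as $n\to\infty$ and then $\lambda^2\uparrow1$. We prove
$$(1-\lambda^2)\chi(S)=\Big(\frac1n\sum_{i\in S}\omega_i\Big)^2+o(1).\tag{17}$$
On the tree, $(1-\lambda^2)\psi$ is an Abel mean of $|\partial_r|/d^r$, so it converges to $\Xi$ in $L^2$. Thus (17) implies the statement.

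For $\lambda^2<1$, the graph is contiguous to $\mathbb G(n,d/n)$ [MNS15], so we may work in that model. Let $t=\theta^2$. With $\mathbf A$ and $\mathbf D$ the adjacency and degree matrices, consider the normalized Bethe Hessian [SKZ14]
$$H=\frac{I-t\mathbf A+t^2(\mathbf D-I)}{1-t^2}.$$
On a tree, $HK=I$. In $G$, we have $(HK-I)_{ij}=0$ when the $R$-ball of $i$ is a tree and $\operatorname{dist}(i,j)\le R-2$. In all cases $|(HK-I)_{ij}|\le C(1+\deg i)K_{ij}$. At fixed $\lambda$, the degrees and the $\psi_i$ have bounded moments. Therefore $n^{-1}\sum_{i,j}\psi_i|(HK-I)_{ij}|\to0$ in probability.

Write $(K\mathbf 1_S)_i=\psi_ig_i$, with $g_i\in[0,1]$. Expanding the square gives
$$\langle K\mathbf 1_S,HK\mathbf 1_S\rangle=\sum_ig_i^2\psi_i(H\psi)_i+\frac t{1-t^2}\sum_{ij\in E}\psi_i\psi_j(g_i-g_j)^2.$$
At fixed $\lambda$, the left side is at most $n/(1-\lambda^2)+o(n)$, and the first sum is at least $-o(n)$. Hence
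$$\frac1n\sum_{ij\in E}\omega_i\omega_j(g_i-g_j)^2=o(1).$$
The variable $\Xi$ is positive exactly on survival, and the degrees are uniformly integrable. So the sum of $|g_i-g_j|$ over the edges of the giant component is $o(1)n$. The total weight $\omega_i$ outside that component is also $o(1)n$.

Luczak and McDiarmid [LM01] show that for each $\eta>0$ there is $\eta'>0$ such that, with high probability, every partition of the giant component into two parts of size at least $\eta n$ cuts at least $\eta'n$ edges. Apply this to the level sets of $g$ and integrate over the level. If $g_*$ is a median of $g$ on the giant component, we obtain $\frac1n\sum_i\omega_i|g_i-g_*|=o(1)$.

Symmetry of $K$ gives $\sum_i\omega_ig_i=\sum_{i\in S}\omega_i$. Since $\frac1n\sum_i\omega_i\to1$, it follows that $g_*=\frac1n\sum_{i\in S}\omega_i+o(1)$. Finally, $(1-\lambda^2)\chi(S)=\frac1n\sum_{i\in S}\omega_ig_i$, which proves (17). ∎
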